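\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}_N}
\title{\bf Identification in the neighbour model of record linkage:\\ sharp bounds and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Linkage errors can be estimated without clerical reviews by modelling the number of neighbours of a record as a mixture of Bernoulli--Poisson convolutions. Dasylva, Goussanou, Ajavon and Abousaleh proved that finite mixtures of this kind are identifiable. We strengthen their theorem in two ways. First, we determine when two arbitrary mixing distributions give the same law. Identification extends to all countable mixtures and, more generally, to all singular ones. For any proper linkage problem, we compute the exact interval of error rates compatible with the limiting law of the count. Second, we find the best H\"older exponent for recovering a mixture with at most $G$ components, with no separation or minimum weight condition. In a proper problem with $N$ records, the resulting minimax rate for estimating the false negative rate from the counts is $N^{-1/2}$ for $G=1$, $N^{-1/10}$ for $G=2$ and $N^{-1/(8G-8)}$ for $G\geq3$. A minimum distance estimator that uses all the dependent counts attains these rates and the corresponding local rates.
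\end{abstract}

\section{Introduction}

Since the work of Fellegi and Sunter \cite{fs}, a linkage has been judged by how often it misses matched pairs and how often it links unmatched ones. Without labelled pairs, these two rates must be inferred from a model. Blakely and Salmond \cite{bs} used the number of links from each record for this purpose, assuming homogeneous records. Dasylva, Goussanou, Ajavon and Abousaleh \cite{dgaa} allowed finitely many latent classes. Within a class, the number of neighbours is a Bernoulli$(p)$ count of matched records plus an independent Poisson$(\lambda)$ count of unmatched ones. Their Theorem 1 says that the law of this sum determines the distinct values of $\lambda$, their weights and the mean of $p$ at each value.

Dasylva and Goussanou later proved the consistency of the composite likelihood estimator \cite{dg22} and gave tests that account for the correlation of the counts \cite{dg24}. With Nambeu, they extended the model and the consistency result to several linkage rules \cite{dgn}. To our knowledge, the identification theory still has two gaps. It assumes that the mixture is finite, which the definition of a proper linkage problem does not imply. It also gives no uniform bound on the distance between two mixtures whose laws are close.

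General mixture theory does not fill these gaps. For strongly identifiable one-parameter families, Heinrich and Kahn \cite{hk} obtained the minimax rate $N^{-1/(4G-2)}$ with $G$ components, and Wu and Yang \cite{wy} gave a proof by moment comparison in the Gaussian case. Here the probability mass function $f$ of a component satisfies $\partial_\lambda f=\partial_p f+p\,\partial_p\partial_\lambda f$. So the family is only weakly identifiable, in the sense of Ho and Nguyen \cite{hn}. Le et al.\ \cite{le} show that differential identities obstruct the identification of infinite mixtures; our question is what remains identified. Finally, the moment equations of the model form a confluent Prony system. Its local accuracy is studied in \cite{by}, with constants that depend on the separation of the nodes, and its algebraic identifiability in \cite{gw}. Our exponents allow colliding nodes and depend on the constraints on $p$.

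We fill both gaps by showing that the law of the count is equivalent to a single positive measure on the half-line. The Lebesgue decomposition of this measure governs identification, and the sign changes of a difference of two such measures govern stability. Several tools are borrowed. Testing against a polynomial that vanishes at the sign changes follows \cite{wy}. Lower bounds from rescaled mixtures with equal moments, and the local formulation, follow \cite{hk,wy}. Our extremal mixtures use an equilibrium argument of Stieltjes \cite[Sections 6.7--6.8]{sz}.

Section~\ref{s:not} sets out the model. Section~\ref{s:id} treats arbitrary mixtures and the bounds on the error rates. Section~\ref{s:est} treats the stability and estimation of finite mixtures. Section~\ref{s:con} concludes. The proofs follow as supplementary material.

\section{Notation and assumptions}\label{s:not}

{\it Neighbourhoods}: We use the setting of \cite{dgaa}. Individual $i$ has the record $v_i$ in one register and $v_i'$ in another, and the pairs $(v_i,v_i')$, $1\leq i\leq N$, are independent and identically distributed. Each record value $v$ has a neighbourhood $\B(v)$. We observe the counts $n_i=\sum_jI(v_j'\in\B(v_i))$, which do not depend on the unknown order of the second register. Let
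\[
p_N(v_1)=P(v_1'\in\B(v_1)\mid v_1),\qquad \lambda_N(v_1)=P(v_2'\in\B(v_1)\mid v_1),
\]
and let $F$ be the distribution of $(p_N(v_1),(N-1)\lambda_N(v_1))$. The false negative rate is $1-E_F[p]$ and the false positive rate is $E_F[\lambda]/(N-1)$.

{\it Mixing distributions}: For any distribution $F$ on $[0,1]\times[0,\infty)$, let $P_F$ be the law of $Y=Y_1+Y_2$, where $(p,\lambda)\sim F$ and, given $(p,\lambda)$, the variables $Y_1$ and $Y_2$ are independent Bernoulli$(p)$ and Poisson$(\lambda)$. This is the limiting law of $n_i$. Fix $0\leq\delta<1$ and $\Lambda>0$. Let $\F$ be the set of distributions on $[\delta,1]\times[0,\Lambda]$, and $\F_G$ the subset supported on at most $G$ points. A {\it proper} problem in the sense of \cite{dgaa} has $F\in\F$ with $\delta>0$.

{\it Associated measures}: For a Borel set $A\subset[0,\infty)$ and $x\geq0$, define
\[
\mu_F(A)=E_F[I(\lambda\in A)],\qquad \nu_F(A)=E_F[pI(\lambda\in A)],\qquad S_F(x)=\mu_F((x,\infty)),
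\]
\begin{equation}
\rho_F(dx)=\nu_F(dx)+S_F(x)\,dx .
\end{equation}
The law $P_F$ depends on $F$ only through $(\mu_F,\nu_F)$, so nothing more can be identified. For a finite mixture, this pair encodes exactly the parameters in Theorem 1 of \cite{dgaa}. Call $F$ {\it singular} if $\mu_F$ is concentrated on a Lebesgue null set. All finite and countable mixtures are singular.

{\it Conventions}: We write $q_k(x)=e^{-x}x^k/k!$ and $q_{-1}=0$, so that $q_k'=q_{k-1}-q_k$. The positive constants $c$ and $C$ may change from line to line. They depend only on $G$, $\delta$, $\Lambda$ and, in local statements, on the chosen centre and radius.

\section{Linkage parameters and errors}\label{s:id}

The first theorem removes the restriction to finite mixtures. It needs no moment or support condition.

\begin{theorem}\label{t:id}
Let $F$ and $F^*$ be distributions on $[0,1]\times[0,\infty)$.
\begin{itemize}
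\item[(a)] $P_F=P_{F^*}$ if and only if $\rho_F=\rho_{F^*}$.
\item[(b)] If $P_F=P_{F^*}$ and $F$ is singular, then $S_{F^*}\leq S_F$ and $\nu_{F^*}\geq\nu_F$.
\item[(c)] If both are singular, then $P_F=P_{F^*}$ if and only if $\mu_F=\mu_{F^*}$ and $\nu_F=\nu_{F^*}$.
\end{itemize}
\end{theorem}

Part (c) contains Theorem 1 of \cite{dgaa}. By part (b), a discrete mixture that reproduces the law of the count exactly cannot understate either error rate, whatever the true mixing distribution.

{\it Several linkage rules}: In the model of \cite{dgn} for $K$ mutually exclusive rules, the vector of counts has the generating function
\begin{equation}\label{e:multi}
E\Big[\prod_{j=1}^K(1-s_j)^{Y^{(j)}}\Big]=\sum_g\alpha_g(1-\boldsymbol p_g^\top\boldsymbol s)\,e^{-\boldsymbol\lambda_g^\top\boldsymbol s},\qquad \boldsymbol s\in[0,1]^K .
\end{equation}
Here the $\alpha_g$ are positive with sum one, the $\boldsymbol\lambda_g\in[0,\infty)^K$ are distinct, and each $\boldsymbol p_g$ has nonnegative entries with sum at most one.

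\begin{corollary}\label{c:multi}
The function (\ref{e:multi}) determines the triples $(\alpha_g,\boldsymbol p_g,\boldsymbol\lambda_g)$ up to their order, even when countably many components are allowed.
\end{corollary}

{\it Sharp bounds}: Without singularity, the error rates may be only partly identified. Let $\delta>0$, $F\in\F$ and $\rho=\rho_F$, and let $r$ be the density of the absolutely continuous part of $\rho$. On $[0,\Lambda]$ define
\[
H_\delta(x)=e^{x/\delta}\Big(1-\frac1\delta\int_{[0,x]}e^{-t/\delta}\rho(dt)\Big),\qquad
H_1(x)=\int_{(x,\Lambda]}e^{x-t}\rho(dt).
\]
Set $U(\Lambda)=0$ and, for $x<\Lambda$,
\[
U(x)=H_1(x)+e^x\min\Big\{P_F(0),\ \essinf_{0<t<x}e^{-t}\big(r(t)-H_1(t)\big)\Big\},
\]
where an empty infimum is $+\infty$. Finally, let
\[
\underline S=\max(H_\delta,H_1),\qquad
\overline S(x)=H_\delta(x)+e^{x/\delta}\inf_{x\leq t\leq\Lambda}e^{-t/\delta}\big(U(t)-H_\delta(t)\big).
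\]
By Theorem~\ref{t:id}, these functions are determined by $P_F$.

\begin{theorem}\label{t:bounds}
Let $\delta>0$ and $F\in\F$. As $F^*$ ranges over the members of $\F$ with $P_{F^*}=P_F$, the set of values of $E_{F^*}[\lambda]=E[Y]-E_{F^*}[p]$ is exactly
\[
\Big[\int_0^\Lambda\underline S\,dx,\ \int_0^\Lambda\overline S\,dx\Big].
\]
If $F$ is singular, the upper endpoint is $E_F[\lambda]$ and the length of the interval is
\begin{equation}\label{e:width}
\int_0^\Lambda\min\Big\{E_F\big[(p/\delta-1)e^{(x-\lambda)/\delta}I(\lambda\leq x)\big],\ E_F\big[(1-p)e^{x-\lambda}I(\lambda>x)\big]\Big\}\,dx .
\end{equation}
This length is zero if and only if, for some $t$, we have $F$-almost surely $p=\delta$ on $\{\lambda<t\}$ and $p=1$ on $\{\lambda>t\}$.
\end{theorem}

Thus a single class is identified within all of $\F$, whereas a finite mixture with two or more distinct values of $\lambda$ and with $\delta<p<1$ never is. For example, let $\delta=1/2$ and $\Lambda\geq4$, and take two equally likely classes with $p=0.9$ and $\lambda\in\{1,4\}$. Then (\ref{e:width}) equals $0.05(1-e^{-3})$. Every false negative rate between $5.25\%$ and $10\%$ is compatible with the same law.

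\section{Estimation}\label{s:est}

We now return to finite mixtures and ask how accurately they can be recovered.

\subsection{A finite mixture model}

For $F,F^*\in\F_G$, define
\begin{align*}
\Delta(F,F^*)&=\max_{0\leq k<4G}|P_F(k)-P_{F^*}(k)|,\\
D(F,F^*)&=|E_F[p]-E_{F^*}[p]|+\int_0^\Lambda|S_F-S_{F^*}|\,dx+\int_0^\Lambda|(\nu_F-\nu_{F^*})((x,\Lambda])|\,dx .
\end{align*}
The middle term is the Wasserstein distance between $\mu_F$ and $\mu_{F^*}$, and it bounds $|E_F[\lambda]-E_{F^*}[\lambda]|$. We have $D=0$ exactly when $(\mu_F,\nu_F)=(\mu_{F^*},\nu_{F^*})$. Let $\kappa=\kappa(G)$ be given by the following table.
\begin{center}
\begin{tabular}{lccc}\hline
 & $G=1$ & $G=2$ & $G\geq3$\\ \hline
$\delta>0$ & 1 & 5 & $4G-4$\\
$\delta=0$ & 2 & 5 & $4G-3$\\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{t:stab}
Let $G\geq1$.
\begin{itemize}
\item[(a)] For all $F,F^*\in\F_G$, we have $D(F,F^*)\leq C\Delta(F,F^*)^{1/\kappa}$.
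\item[(b)] The exponent is optimal. For every small $\epsilon>0$, there are $F,F^*\in\F_G$ with
\[
|E_F[p]-E_{F^*}[p]|\geq c\epsilon,\qquad \sum_{k\geq0}|P_F(k)-P_{F^*}(k)|\leq C\epsilon^\kappa .
\]
\item[(c)] For $G\geq2$, the first $4G-3$ moments of $Y$ determine $(\mu_F,\nu_F)$ within $\F_G$. When $\delta=0$, the first $4G-4$ moments do not.
\end{itemize}
\end{theorem}

Counting the $3G-1$ free parameters gives the wrong exponent for every $G\geq4$. Part (b) also shows that the false negative rate alone is as hard to recover, in the worst case, as the whole pair $(\mu_F,\nu_F)$.

\subsection{Point estimator}

Let $\widehat P(k)=N^{-1}\sum_{i=1}^NI(n_i=k)$. Let $\widehat F$ minimize $\max_{k<4G}|P_F(k)-\widehat P(k)|$ over $F\in\F_G$. A minimizer exists by compactness, and ties are broken by any fixed rule. To limit the dependence among the counts, we assume
\begin{equation}\label{e:overlap}
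(N-1)^2P\big(v_3'\in\B(v_1)\cap\B(v_2)\big)\leq\Lambda^2 .
\end{equation}
Since $(N-1)\lambda_N\leq\Lambda$, this follows from the condition $(N-1)P(\B(v_1)\cap\B(v_2)\neq\emptyset)\leq\Lambda$ of \cite{dgaa}. Let $\mathcal P_N$ be the class of linkage problems with $N$ individuals that satisfy (\ref{e:overlap}) and have $F\in\F_G$.

\begin{theorem}\label{t:rate}
For all sufficiently large $N$,
\[
cN^{-1/(2\kappa)}\leq\inf_{\widehat p}\sup_{\mathcal P_N}E\big|\widehat p-E_F[p]\big|
\leq\sup_{\mathcal P_N}E\big[D(\widehat F,F)\big]\leq CN^{-1/(2\kappa)},
\]
where the infimum is over all functions $\widehat p$ of $n_1,\ldots,n_N$.
\end{theorem}

Both bounds apply to the actual dependent counts. In particular, the subsample of size $o(\sqrt N)$ used in \cite{dgaa} is not needed.

\subsection{Number of components}

Near a given mixture, the rate depends only on the number of surplus components.

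\begin{corollary}\label{c:local}
Let $\delta>0$. Let $F_0$ consist of $G_0\leq G$ atoms in $(\delta,1)\times(0,\Lambda)$ with distinct values of $\lambda$. Fix a sufficiently small $\eta>0$, and restrict $F\in\F_G$ by $D(F,F_0)\leq\eta$. Then Theorem~\ref{t:stab}(a), (b) and Theorem~\ref{t:rate} hold with $\kappa(G-G_0+1)$ in place of $\kappa(G)$, for the same estimator $\widehat F$.
\end{corollary}

The local minimax rate is therefore $N^{-1/2}$ when $G=G_0$, $N^{-1/10}$ when $G=G_0+1$, and $N^{-1/(8(G-G_0))}$ otherwise. The estimator does not need to know $G_0$.

\section{Conclusion}\label{s:con}

The law of the number of neighbours determines $\rho_F$ and nothing more. It determines the error rates among singular mixtures, and confines them to an explicit interval in a general proper problem. Discreteness is thus an identifying assumption, whose effect is measured by (\ref{e:width}). Within the finite model, the worst-case precision falls quickly as components are added. For the 15 classes selected in \cite{dgaa}, the minimax rate is $N^{-1/112}$. This does not imply that the estimates for that data set are inaccurate.

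Our negative results concern the counts alone, and other information in the records may give better estimates. The problems used for the lower bound in Theorem~\ref{t:rate} satisfy (\ref{e:overlap}) but not the stronger disjointness condition of \cite{dgaa}. We leave open the lower bound under that condition, the efficient computation of $\widehat F$, and the optimal exponent for several linkage rules.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\begin{description}
\item[Proofs of Theorem 1 and Corollary 1]: The tail identity for $\rho_F$.
\item[Proof of Theorem 2]: The extreme survival functions.
\item[Proof of Theorem 3]: Sign changes and extremal mixtures.
\item[Proof of Theorem 4]: Upper and lower bounds for dependent counts.
\item[Proof of Corollary 2]: Localization.
\end{description}

\section{Proof of Theorem 1}

A Poisson$(\lambda)$ variable exceeds $k$ with probability $\int_0^\lambda q_k\,dx$. Hence $P(Y>k\mid p,\lambda)=pq_k(\lambda)+\int_0^\lambda q_k\,dx$. By Tonelli's theorem,
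\begin{equation}\label{e:tail}
P(Y>k)=\int q_k\,d\rho_F,\qquad \sum_{k\geq0}z^kP(Y>k)=\int e^{-(1-z)x}\rho_F(dx)\quad(0\leq z<1).
\end{equation}
The first identity shows that $\rho_F$ determines $P_F$. By the second, $P_F$ determines the moment generating function of the finite measure $e^{-x/2}\rho_F(dx)$ in a neighbourhood of zero, where it is finite. So $P_F$ determines $\rho_F$, which proves (a).

In (b), the absolutely continuous part of $\rho_F$ has density $S_F$. Since $S_{F^*}\,dx\leq\rho_{F^*}=\rho_F$, we get $S_{F^*}\leq S_F$ almost everywhere, and everywhere by right-continuity. Then $\nu_{F^*}=\nu_F+(S_F-S_{F^*})\,dx\geq\nu_F$. Applying (b) in both directions gives the necessity in (c), and the sufficiency follows from (a).
\hfill Q.E.D.

\section{Proof of Corollary 1}

Take two representations of the same function (\ref{e:multi}). For almost every $\boldsymbol w\in(0,1)^K$, the map $\boldsymbol\lambda\mapsto\boldsymbol w^\top\boldsymbol\lambda$ is one-to-one on the union of their countable supports. Setting $\boldsymbol s=(1-z)\boldsymbol w$ gives the generating function of the univariate mixture with components $(\alpha_g,\boldsymbol w^\top\boldsymbol p_g,\boldsymbol w^\top\boldsymbol\lambda_g)$. By Theorem~\ref{t:id}(c), the two representations have the same points $\boldsymbol\lambda_g$, with the same $\alpha_g$ and the same $\boldsymbol w^\top\boldsymbol p_g$. As this holds for almost every $\boldsymbol w$, they have the same $\boldsymbol p_g$.
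\hfill Q.E.D.

\section{Proof of Theorem 2}

To allow an atom at zero, adjoin to $[0,\Lambda]$ a point $0^-$ to the left of $0$. At this point the exponentials equal one, $[0,0^-]$ is empty and $(0^-,\Lambda]=[0,\Lambda]$. By (\ref{e:tail}), $H_1(0^-)=1-P_F(0)$, so $S_F(0^-)=H_\delta(0^-)=U(0^-)=1$. If $H$ has bounded variation and is right-continuous on $[0,\Lambda)$, let $dH$ be the signed measure that gives $[0,x]$ the mass $H(x)-H(0^-)$.

{\it Admissible functions}: Call such an $H$ admissible if $H=S_{F^*}$ for some $F^*\in\F$ with $P_{F^*}=P_F$. By Theorem~\ref{t:id}(a), this holds if and only if $H(0^-)=1$, $H(\Lambda)=0$ and
\begin{equation}\label{e:adm}
-\delta\,dH\leq\rho-H\,dx\leq-dH .
\end{equation}
Indeed, (\ref{e:adm}) is necessary because $\delta\mu_{F^*}\leq\nu_{F^*}\leq\mu_{F^*}$. Conversely, since $\delta<1$, it makes $-dH$ a probability measure, relative to which $\rho-H\,dx$ has a density $p(\cdot)$ with values in $[\delta,1]$. We then take for $F^*$ the law of $(p(\lambda),\lambda)$ with $\lambda\sim-dH$. Admissible functions form a convex set, and each satisfies $H\leq r$ almost everywhere.

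For $\theta\in\{\delta,1\}$, the function $W=H_\theta$ solves
\begin{equation}\label{e:ode}
-\theta\,dW=\rho-W\,dx .
\end{equation}
Any solution of (\ref{e:ode}) satisfies (\ref{e:adm}) on an interval where $W\leq r$ almost everywhere, because $\rho-W\,dx\geq0$ there. Put $\Phi_H=e^{-x}(H-H_1)$ and $\Psi_H=e^{-x/\delta}(H-H_\delta)$. By (\ref{e:ode}),
\begin{equation}\label{e:phipsi}
d\Phi_H=e^{-x}(dH+\rho-H\,dx),\qquad d\Psi_H=\delta^{-1}e^{-x/\delta}(\delta\,dH+\rho-H\,dx).
\end{equation}
So (\ref{e:adm}) says that $\Phi_H$ is nonincreasing and $\Psi_H$ is nondecreasing.

{\it The smallest function}: An admissible $H$ has $\Phi_H(\Lambda)=\Psi_H(0^-)=0$. Hence $H\geq H_1$ and $H\geq H_\delta$. Taking $H=S_F$ shows that $H_1$ and $H_\delta$ are at most $r$ almost everywhere, so both satisfy (\ref{e:adm}). The two monotonicity properties are preserved by maxima. Also $\underline S(0^-)=1$ and $\underline S(\Lambda)=0$, because $\underline S\leq S_F$, $H_\delta(0^-)=1$ and $H_1(\Lambda)=0$. Thus $\underline S$ is the smallest admissible function.

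{\it The largest function}: Let $H$ be admissible. Then $\Phi_H(x)\leq\Phi_H(0^-)=P_F(0)$, and $\Phi_H(x)\leq\Phi_H(t)\leq e^{-t}(r(t)-H_1(t))$ for almost every $t<x$. Hence $H\leq U$. For $t\geq x$ we get $\Psi_H(x)\leq\Psi_H(t)\leq\Psi_U(t)$. Since $\Psi_{\overline S}(x)=\inf_{t\geq x}\Psi_U(t)$, it follows that $H\leq\overline S\leq U$. In particular $\overline S(0^-)=1$ and $\overline S(\Lambda)=0$. By its definition, $\Psi_{\overline S}$ is nondecreasing.

We need two properties of $U$. First, $\Phi_U$ is nonincreasing. This is clear below $\Lambda$, and $\Phi_U\geq\Phi_{S_F}\geq0=\Phi_U(\Lambda)$. Second, $U\leq r$ almost everywhere. To see this, let $h(t)=e^{-t}(r(t)-H_1(t))$ and $m(x)=\essinf_{(0,x)}h$. For almost every $x$, the monotone function $m$ is continuous at $x$, and $h(x)\geq m(y)$ for all rational $y\in(x,\Lambda)$. Hence $h(x)\geq m(x)$.

Now fix $x<y$ and let $W(t)=H_\delta(t)+\Psi_{\overline S}(x)e^{t/\delta}$. This function solves (\ref{e:ode}) with $\theta=\delta$, equals $\overline S$ at $x$, and is at most $U$ on $[x,\Lambda]$. So $\Phi_W$ is nonincreasing on $[x,\Lambda]$. If $\Psi_{\overline S}(y)=\Psi_{\overline S}(x)$, then $W(y)=\overline S(y)$ and $\Phi_{\overline S}(x)\geq\Phi_{\overline S}(y)$. Otherwise there are $t_j\in[x,y)$ with $U(t_j)-W(t_j)\to0$, and
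\[
\Phi_{\overline S}(x)\geq\Phi_W(t_j)=\Phi_U(t_j)-o(1)\geq\Phi_U(y)-o(1)\geq\Phi_{\overline S}(y)-o(1).
\]
Thus $\Phi_{\overline S}$ is nonincreasing. Replacing $\overline S$ by its right limits on $[0,\Lambda)$ changes at most countably many values and preserves both monotonicity properties. The resulting function is admissible.

{\it The interval}: Since $E_{F^*}[\lambda]=\int S_{F^*}\,dx$, the first assertion follows by convexity. If $F$ is singular, Theorem~\ref{t:id}(b) shows that the upper endpoint is $E_F[\lambda]$. The length is then $\int\min(S_F-H_\delta,S_F-H_1)\,dx$. With $H=S_F$, the right sides of (\ref{e:phipsi}) are $e^{-x}(\nu_F-\mu_F)$ and $e^{-x/\delta}(\nu_F/\delta-\mu_F)$. Integrating them over $(x,\Lambda]$ and $[0,x]$ respectively gives (\ref{e:width}). The first expectation in (\ref{e:width}) vanishes exactly when $p=\delta$ on $\{\lambda\leq x\}$, which defines an initial segment of values of $x$. The second vanishes exactly when $p=1$ on $\{\lambda>x\}$, which defines a final segment. These segments cover almost all of $[0,\Lambda]$ if and only if the stated $t$ exists.
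\hfill Q.E.D.

\section{Proof of Theorem 3}

The upper bound rests on Lemmas~\ref{l:smooth} and~\ref{l:poly}, and the lower bound on Lemma~\ref{l:pairs}. Given $F,F^*\in\F_G$, write $\Delta=\Delta(F,F^*)$, $s=S_F-S_{F^*}$ and $\sigma=\rho_F-\rho_{F^*}$. For smooth $f$, define
\begin{equation}\label{e:T}
T(f)=\int\big(f(\lambda)+pf'(\lambda)\big)\,d(F-F^*)=\int f'\,d\sigma .
\end{equation}
The second equality follows by writing $f(\lambda)=f(0)+\int_0^\lambda f'\,dx$. We have $T(q_k)=P_F(k)-P_{F^*}(k)$. Since $E[(1+z)^Y]=E_F[(1+pz)e^{\lambda z}]$, the difference of the $k$th factorial moments is $T(x^k)$.

\begin{lemma}\label{l:smooth}
For smooth $f$, we have $|T(f)|\leq C\Delta\max_{j<4G}\sup_{[0,\Lambda]}|f^{(j)}|$.
\end{lemma}

\underline{Proof}: Let $Q$ be the Hermite polynomial that matches $e^xf(x)$ and its derivative at the atoms of $\mu_F+\mu_{F^*}$. Its degree is less than $4G$. In Newton's form, its coefficients are divided differences of $e^xf(x)$, which are bounded by the derivatives of that function of order less than $4G$. Since the nodes lie in $[0,\Lambda]$, the monomial coefficients obey the same bound up to a factor $C$. Now $T(f)=T(e^{-x}Q)$, and $|T(e^{-x}x^k)|\leq k!\,\Delta$ for $k<4G$.
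\hfill Q.E.D.

\begin{lemma}\label{l:poly}
Let $Q(x)=\pm\prod_{i=1}^\ell(x-t_i)$ with real $t_i$, and let $0\leq h\leq K$ be integrable. Then $\int|Q|h\,dx\geq c_{\ell,K}(\int h\,dx)^{\ell+1}$, where $c_{\ell,K}>0$ depends only on $\ell$ and $K$.
\end{lemma}

\underline{Proof}: The case $\ell=0$ is trivial. Otherwise let $w=\int h\,dx$. The points within $w/(4\ell K)$ of a root contribute at most $w/2$ to this integral. At all other points, $|Q|\geq(w/(4\ell K))^\ell$.
\hfill Q.E.D.

\subsection{The upper bound}

Both sides of (a) are continuous in the weights and locations of the components. So we may assume that each mixture has exactly $G$ components, that all weights and all values of $p$ are positive, and that the values of $\lambda$ are $2G$ distinct points $x_1<\cdots<x_{2G}$. Let $a_j=(\mu_F-\mu_{F^*})(\{x_j\})$. Then $\sigma$ has an atom $b_j=p_ja_j\neq0$ at $x_j$, with $p_j\geq\delta$. It has the constant density $s_j=\sum_{i>j}a_i$ on the gap $(x_j,x_{j+1})$, and no other mass. Put $w=\int|s|\,dx$.

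{\it Counting sign changes}: Let $\ell$ be the number of sign changes in
\[
b_1,\ s_1,\ b_2,\ s_2,\ \ldots,\ s_{2G-1},\ b_{2G},
\]
ignoring zeros. Call gap $j$ mixed if $b_jb_{j+1}<0$, and pure otherwise. A mixed gap contributes one change and a pure gap at most two. If the last gap is pure, it contributes none, because $s_{2G-1}=a_{2G}$. With $\tau\geq1$ mixed gaps, we obtain
\begin{equation}\label{e:count}
\ell\leq4G-2-\tau-2I(\text{the last gap is pure}).
\end{equation}
If $G=1$, then $\ell=1$. If $G\geq2$ and $\tau=1$, the mixed gap is gap $G$ and the last gap is pure. Hence $\ell\leq4G-4$ for all $G\geq2$. In every case $\ell\leq\kappa$.

Let $t_1\leq\cdots\leq t_\ell$ be the right endpoints of those atoms or gaps of nonzero mass that are followed by a sign change. For a suitable sign, $Q=\pm\prod_i(x-t_i)$ satisfies $Q\,d\sigma=|Q|\,d|\sigma|$. Lemma~\ref{l:poly}, and Lemma~\ref{l:smooth} applied to a primitive of $Q$, give
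\begin{equation}\label{e:basic}
cw^{\ell+1}\leq\int|Q||s|\,dx\leq\int Q\,d\sigma\leq C\Delta .
\end{equation}
As $\Delta\leq1$, this proves $w\leq C\Delta^{1/\kappa}$ unless $\ell=\kappa$. That can happen only if $\delta>0$ and either $G=1$ or $G\geq3$.

{\it The case $\delta>0$, $G=1$}: The first two factorial moments are $\lambda+p$ and $\lambda^2+2p\lambda$, and $p^2=(\lambda+p)^2-(\lambda^2+2p\lambda)$. By Lemma~\ref{l:smooth}, the two values of $p^2$ differ by at most $C\Delta$. Since $p\geq\delta$, the same holds for $p$, and then for $\lambda$. So $w\leq C\Delta$.

{\it The case $\delta>0$, $G\geq3$, $\ell=4G-4$}: By (\ref{e:count}), the last gap is mixed and $\tau=2$. If the first gap were also mixed, the $2G-2>G$ inner points would all belong to one mixture. So the first gap is pure. Exchanging $F$ and $F^*$ if needed, we have $b_1>0$, $s_1=-a_1<0$ and $b_2>0$. Thus $t_1=x_1$ and $t_2=x_2$. We remove these two roots and use
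\[
h(x)=e^{-2x/\delta}\prod_{i=3}^\ell(t_i-x).
\]
On $[x_2,\Lambda]$ we still have $h\,d\sigma=|h|\,d|\sigma|$. On $[x_1,x_2]$ the product is nonnegative and nonincreasing, so $\int_{x_1}^{x_2}h\,dx\leq\delta h(x_1)/2$. Therefore
\[
\int_{[x_1,x_2)}h\,d\sigma\geq\delta a_1h(x_1)-a_1\int_{x_1}^{x_2}h\,dx\geq\int_{x_1}^{x_2}|h||s|\,dx .
\]
The two lemmas now give $C\Delta\geq\int h\,d\sigma\geq\int|h||s|\,dx\geq cw^{\ell-1}$. Again $w\leq C\Delta^{1/\kappa}$.

{\it The other terms of $D$}: The total mass of $\sigma$ is $T(x)$, which is at most $C\Delta$ in absolute value. Since $\nu_F-\nu_{F^*}=\sigma-s\,dx$, we have $|E_F[p]-E_{F^*}[p]|\leq C\Delta+w$.

The measure $\sigma$ has atoms of both signs. By increasing the absolute mass of one atom by $|T(x)|$, we obtain a measure $\tilde\sigma$ with total mass zero and the same signs. The function $\Sigma(x)=\tilde\sigma((x,\Lambda])$ is piecewise affine and bounded by $C$. If it alternates in sign at $k+1$ points, these points cut the line into $k+2$ intervals whose $\tilde\sigma$-masses alternate in sign. Hence $\Sigma$ has $k\leq\ell-1$ sign changes. Choose $\tilde Q=\pm\prod_{i=1}^k(x-z_i)$, with roots in $[0,\Lambda]$, such that $\tilde Q\Sigma\geq0$. Then
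\[
c\Big(\int_0^\Lambda|\Sigma|\,dx\Big)^{k+1}\leq\int_0^\Lambda\tilde Q\Sigma\,dx=\int\Big(\int_0^x\tilde Q(t)\,dt\Big)\tilde\sigma(dx)\leq C\Delta .
\]
As $k+1\leq\ell\leq\kappa$, we get $\int|\Sigma|\,dx\leq C\Delta^{1/\kappa}$. Finally, $|(\nu_F-\nu_{F^*})((x,\Lambda])|\leq|\Sigma(x)|+C\Delta+w$. This proves (a).

{\it Identification from moments}: For $G\geq2$, the first two inequalities in (\ref{e:basic}), together with $w\leq\Lambda$, give $w^{4G-3}\leq C\max_{k\leq4G-3}|T(x^k)|$. By continuity, this holds for all $F,F^*\in\F_G$. If the first $4G-3$ moments agree, then $\mu_F=\mu_{F^*}$. The measure $\sigma=\nu_F-\nu_{F^*}$ is then supported on at most $G$ points and annihilates the polynomials of degree at most $4G-4$. So it is zero, which proves the first statement of (c).

\subsection{The lower bound}

Write $\chi^2(P,P^*)=\sum_k(P(k)-P^*(k))^2/P^*(k)$. Since $\sum_k|P(k)-P^*(k)|\leq\chi^2(P,P^*)^{1/2}$, the next lemma gives (b) and the second statement of (c).

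\begin{lemma}\label{l:pairs}
Fix $p_0\in(\delta,1)$ and $\lambda_0\in(0,\Lambda)$. For every small $\epsilon>0$ there are $F_\epsilon,F_\epsilon^*\in\F_G$, whose values of $\lambda$ lie within $2\epsilon$ of $\lambda_0$, such that
\begin{itemize}
\item[(i)] $|E_{F_\epsilon}[p]-E_{F_\epsilon^*}[p]|\geq c\epsilon$;
\item[(ii)] $\chi^2(P_{F_\epsilon},P_{F_\epsilon^*})\leq C\epsilon^{2\kappa}$, and the first $\kappa-1$ moments of these laws agree;
\item[(iii)] if $\delta>0$, both mixtures converge in $D$ to the point mass at $(p_0,\lambda_0)$ as $\epsilon\to0$.
\end{itemize}
\end{lemma}

\underline{Proof}: To obtain (ii), we show that
\begin{equation}\label{e:taylor}
|T(f)|\leq C\epsilon^\kappa\sup_{[0,\Lambda]}|f^{(\kappa)}| .
\end{equation}
This gives the equality of the moments. In each construction below, $F_\epsilon^*$ puts mass at least $1/2$ on $\{p\leq p_0\}$, so $P_{F_\epsilon^*}(k)\geq c(\lambda_0/2)^k/k!$. Also $|q_k^{(\kappa)}|\leq C^{k+1}/k!$ on $[0,\Lambda]$. Hence (\ref{e:taylor}) bounds the divergence by $\epsilon^{2\kappa}\sum_kC^{k+1}/k!$, as required.

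{\it One component}: If $\delta>0$, take $F_\epsilon$ and $F_\epsilon^*$ to be the point masses at $(p_0+\epsilon,\lambda_0)$ and $(p_0,\lambda_0)$. If $\delta=0$, take those at $(\epsilon,\lambda_0)$ and $(0,\lambda_0+\epsilon)$. Then $T(f)$ equals $\epsilon f'(\lambda_0)$ or $f(\lambda_0)+\epsilon f'(\lambda_0)-f(\lambda_0+\epsilon)$ respectively, and all the claims follow.

{\it Rescaling}: Now let $G\geq2$. We place the components at $\lambda=\lambda_0+\epsilon x$ with $|x|\leq2$, and write $L(\phi)=T(f)$ for $\phi(x)=f(\lambda_0+\epsilon x)$. A component of weight $\alpha$ contributes $\pm\alpha(\phi(x)+\epsilon^{-1}p\phi'(x))$ to $L$. Let $\Pi$ be the space of polynomials of degree less than $\kappa$. By Taylor's theorem, (\ref{e:taylor}) holds if
\begin{equation}\label{e:L}
L=0\text{ on }\Pi,\qquad |L(\phi)|\leq C\max_{j\leq2}\sup_{[-2,2]}|\phi^{(j)}| .
\end{equation}
We use the following fact. If $R$ is the reciprocal of a polynomial of degree $\kappa+1$ and $\phi\in\Pi$, the residues of $\phi R$ sum to zero, because $\phi(z)R(z)=O(|z|^{-2})$.

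{\it The case $\delta=0$}: Let $x_j=-\theta^j$ for $1\leq j\leq2G$, where $\theta>0$ is small. Let $e_G=e_{2G}=1$ and $e_j=2$ otherwise, so that $\sum_je_j=4G-2=\kappa+1$. For $R(z)=\prod_j(z-x_j)^{-e_j}$, the sum of the residues of $\phi R$ has the form $\sum_j(a_j\phi(x_j)+b_j\phi'(x_j))$. Put $R_j=\prod_{i\neq j}(x_j-x_i)^{-e_i}$. At a simple pole, $a_j=R_j$ and $b_j=0$. At a double pole, $b_j=R_j$ and, for small $\theta$,
\[
\frac{a_j}{b_j}=\sum_{i\neq j}\frac{e_i}{x_i-x_j}\geq\theta^{-j}\Big(1-\frac{4G\theta}{1-\theta}\Big)>0 .
\]
So $a_j$ has the sign of $R_j$. This sign is positive for $j<G$ and $j=2G$, and negative for the other $G$ indices.

At a double pole, $|b_j|\sim\theta^{-E_j}$ as $\theta\to0$, where $E_j=\sum_ie_i\min(i,j)-2j$. For $j\leq2G-2$ we have $E_{j+1}-E_j=\sum_{i>j}e_i-2\geq1$. So $b_{2G-1}$ dominates, and we can fix $\theta$ with $\sum_jb_j\neq0$.

Taking $\phi=1$ gives $\sum_ja_j=0$. Multiply all coefficients by a positive constant so that the positive $a_j$ sum to one. At $x_j$, place a component with weight $|a_j|$ and $p=\epsilon b_j/a_j$. Assign it to $F_\epsilon$ if $a_j>0$, and to $F_\epsilon^*$ otherwise. Then $L$ is a fixed multiple of the sum of residues, so (\ref{e:L}) holds. The difference of the means of $p$ is $\epsilon\sum_jb_j$, which gives (i).

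{\it The case $\delta>0$, limiting functional}: Let $J=\min(G,3)$ and $m=2(G-J)$, so that $\kappa=3J+2m-1$. If $G=2$, take $(u_1,u_2)=(0,1)$. If $G\geq3$, take $(u_1,u_2,u_3)=(-\theta,0,1)$ with $0<\theta<1$. If $m>0$, let $(y_1,\ldots,y_m)$ maximize
\[
\prod_{i<j}|y_i-y_j|^2\prod_{j,k}|y_j-u_k|^3\quad\text{over}\quad[u_1,u_2]^{G-3}\times[u_2,u_3]^{G-3}.
\]
The maximum is positive, so the $y_j$ are distinct interior points, and
\[
\sum_{i\neq j}\frac2{y_j-y_i}+\sum_k\frac3{y_j-u_k}=0 .
\]
Let $R(z)=\prod_k(z-u_k)^{-3}\prod_j(z-y_j)^{-2}$. The last equation says that $R$ has residue zero at each $y_j$. The sum of the residues of $\phi R$ is therefore
\begin{equation}\label{e:L0}
L_0(\phi)=\sum_{k=1}^J\big(a_k\phi(u_k)+b_k\phi'(u_k)+\beta_k\phi''(u_k)\big)+\sum_{j=1}^mw_j\phi'(y_j),
\end{equation}
and $L_0$ vanishes on $\Pi$. Here $\beta_k\neq0$, and $w_j$ has the sign of $\prod_k(y_j-u_k)$. Thus $G-J$ of the $w_j$ are positive and $G-J$ are negative. Let $\omega(x)=\prod_k(x-u_k)\prod_j(x-y_j)$.

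We claim that $\sum_ka_ku_k\neq0$, provided that $\theta$ is small when $J=3$. The $a_k$ sum to zero, since $L_0(1)=0$. They are not all zero. Otherwise, Hermite interpolation would give a polynomial $\phi'$ of degree at most $2(J+m)-1\leq\kappa-2$ for which $\beta_1\phi''(u_1)$ is the only nonzero term in (\ref{e:L0}). This proves the claim for $J=2$. For $J=3$, a primitive of $\omega^2$ has degree $2m+7=\kappa-1$. Applying $L_0$ to it gives
\[
a_1\int_{-\theta}^0\omega^2\,dx=a_3\int_0^1\omega^2\,dx .
\]
If $\sum_ka_ku_k=0$, then $a_3=\theta a_1$ with $a_1\neq0$, and so $\theta^{-1}\int_{-\theta}^0\omega^2\,dx=\int_0^1\omega^2\,dx$. The left side is at most $4^{m+2}\theta^2$. By Lemma~\ref{l:poly}, the right side has a positive lower bound independent of $\theta$. This proves the claim.

Fix such a $\theta$. Since $L_0(x)=0$, we have
\begin{equation}\label{e:nonzero}
\sum_kb_k+\sum_jw_j=-\sum_ka_ku_k\neq0 .
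\end{equation}
Multiply $L_0$ by a small positive constant, so that $p_0/(1+Ja_k)\in(\delta,1)$ for all $k$. Let $\xi_0$ be the resulting vector $(a,b,\beta,w,y)$.

{\it The case $\delta>0$, exact mixtures}: For $\xi=(a,b,\beta,w,y)$ near $\xi_0$, put
\[
\gamma=\frac1J\Big(1-\epsilon\sum_{w_j<0}|w_j|\Big),\qquad u_k^*=u_k-\frac{\epsilon\beta_k}{\gamma p_0},
\]
and give each mixture the following $G$ components.
\begin{center}
\begin{tabular}{lcccl}\hline
 & Weight & $p$ & $x$ & \\ \hline
$F_\epsilon$ & $\gamma+a_k$ & $(\gamma p_0+\epsilon b_k)/(\gamma+a_k)$ & $u_k$ & $1\leq k\leq J$\\
 & $\epsilon w_j$ & 1 & $y_j$ & $w_j>0$\\
$F_\epsilon^*$ & $\gamma$ & $p_0$ & $u_k^*$ & $1\leq k\leq J$\\
 & $\epsilon|w_j|$ & 1 & $y_j$ & $w_j<0$\\ \hline
\end{tabular}
\end{center}
Adding their contributions gives
\begin{align}
L(\phi)={}&\sum_k\Big[a_k\phi(u_k)+\gamma\big(\phi(u_k)-\phi(u_k^*)\big)+b_k\phi'(u_k)
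+\beta_k\int_0^1\phi''\big(u_k^*+t(u_k-u_k^*)\big)\,dt\Big]\nonumber\\
&+\sum_jw_j\big(\epsilon\phi(y_j)+\phi'(y_j)\big).\label{e:Leps}
\end{align}
Restricted to $\Pi$, this expression is a smooth function of $(\epsilon,\xi)$ near $(0,\xi_0)$, with values in the dual of $\Pi$. At $\epsilon=0$ it has the form (\ref{e:L0}), so it vanishes at $(0,\xi_0)$. Its partial derivatives in $\xi$ at that point are the functionals
\[
\phi(u_k),\quad\phi'(u_k),\quad\phi''(u_k),\quad\phi'(y_j),\quad w_j\phi''(y_j).
\]
They span the dual of $\Pi$. Indeed, if they all vanish at $\phi\in\Pi$, then $\omega^2$ divides $\phi'$. Since $\deg\phi'\leq3J+2m-3\leq\deg\omega^2$, the polynomial $\phi'$ is a constant multiple of $\omega^2$. Then $\phi(u_1)=\phi(u_2)=0$ forces $\phi=0$.

By the implicit function theorem, there is $\xi(\epsilon)\to\xi_0$ for which $L$ vanishes on $\Pi$. For small $\epsilon>0$, all weights are positive and all values of $p$ lie in $[\delta,1]$. The weights of $F_\epsilon^*$ sum to one by the choice of $\gamma$, and so do those of $F_\epsilon$ because $L(1)=0$. The bound in (\ref{e:L}) follows from (\ref{e:Leps}). The difference of the means of $p$ is $\epsilon(\sum_kb_k+\sum_jw_j)$, so (\ref{e:nonzero}) gives (i). Both means tend to $p_0$ and all values of $\lambda$ tend to $\lambda_0$, which gives (iii). This proves the lemma and Theorem~\ref{t:stab}.
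\hfill Q.E.D.

\section{Proof of Theorem 4}

The middle inequality follows by taking $\widehat p=E_{\widehat F}[p]$.

{\it Upper bound}: We first show that the law of $(n_1,n_2)$ is within $C/N$ of $P_F\otimes P_F$ in total variation. Deleting the terms $I(v_2'\in\B(v_1))$ and $I(v_1'\in\B(v_2))$ changes the pair with probability at most $2\Lambda/(N-1)$. Condition on the records of individuals 1 and 2. The pairs
\[
\big(I(v_j'\in\B(v_1)),\ I(v_j'\in\B(v_2))\big),\qquad j\geq3,
\]
are then independent, with means $\theta_i=\lambda_N(v_i)\leq\Lambda/(N-1)$ for $i=1,2$. Let $\theta_{12}$ be the conditional probability that both entries equal one. The law of each pair is within $2|\theta_{12}-\theta_1\theta_2|$ of the product of its marginals, and Bernoulli$(\theta)$ is within $\theta^2$ of Poisson$(\theta)$. Hence the law of their sum is within
\[
(N-2)\big(2\theta_{12}+(\theta_1+\theta_2)^2\big)+\theta_1+\theta_2
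\]
of that of two independent Poisson variables with means $(N-1)\theta_i$. The last two terms account for replacing $N-2$ by $N-1$. By (\ref{e:overlap}), the expectation of this bound is at most $C/N$. Adding $I(v_i'\in\B(v_i))$ to the $i$th Poisson variable and removing the conditioning gives $P_F\otimes P_F$, because individuals 1 and 2 are independent. This proves the claim.

By exchangeability,
\[
E\big[(\widehat P(k)-P_F(k))^2\big]\leq\frac1N+\Big|E\prod_{i=1}^2\big(I(n_i=k)-P_F(k)\big)\Big|\leq\frac CN .
\]
The definition of $\widehat F$ gives $\Delta(\widehat F,F)\leq2\max_{k<4G}|\widehat P(k)-P_F(k)|$. So $E[\Delta(\widehat F,F)]\leq CN^{-1/2}$. Theorem~\ref{t:stab}(a) and Jensen's inequality give the upper bound.

{\it Realizing a mixture}: Let $N-1\geq2\Lambda$, and let $F\in\F_G$ have components $(\alpha_g,p_g,\lambda_g)$ with $0<\lambda_g<\Lambda$. Take $M$ labels for each class. A record is a set of labels, and $\B(v)$ consists of the supersets of $v$. The record $v_i$ is a singleton, and each label of class $g$ has probability $\alpha_g/M$. Given $v_i$, labels enter $v_i'$ independently. A label of class $g$ enters with probability $p_g$ if it is the label of $v_i$, and with probability $\vartheta_g$ otherwise, where
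\[
\frac{\alpha_g}Mp_g+\Big(1-\frac{\alpha_g}M\Big)\vartheta_g=\frac{\lambda_g}{N-1}.
\]
For large $M$, this defines a linkage problem with mixing distribution exactly $F$.

Let $M\to\infty$ with $N$ fixed. The labels of $v_1,\ldots,v_N$ are distinct with probability tending to one. Given distinct labels, the $N^2$ indicators $I(v_j'\in\B(v_i))$ are independent. So the left side of (\ref{e:overlap}) tends to $E_F[\lambda]^2<\Lambda^2$, and the problem belongs to $\mathcal P_N$ for large $M$. Also, the law of $(n_1,\ldots,n_N)$ tends in total variation to $\tilde P_F^{\otimes N}$. Here $\tilde P_F$ is defined like $P_F$, with Binomial$(N-1,\lambda/(N-1))$ in place of Poisson$(\lambda)$.

With $n=N-1$ and $\theta=\lambda/n\leq1/2$, the ratio of the binomial to the Poisson probability at $k$ is
\[
\big(e^\theta(1-\theta)\big)^n(1-\theta)^{-k}\prod_{0\leq j<k}(1-j/n)_+ .
\]
Since $1-\theta^2\leq e^\theta(1-\theta)\leq1$, this ratio lies between $1-(k^2+\lambda^2)/n$ and $1+k2^{k+1}\lambda/n$. The $\chi^2$ divergence is therefore at most $C/N^2$. It is not increased by adding the Bernoulli variable, and it is jointly convex, so $\chi^2(\tilde P_F,P_F)\leq C/N^2$. The divergence between $N$-fold products is $(1+\chi^2)^N-1$. Hence the total variation distance between $\tilde P_F^{\otimes N}$ and $P_F^{\otimes N}$ is at most $CN^{-1/2}$.

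{\it Lower bound}: We use Le Cam's two-point method. Take the mixtures of Lemma~\ref{l:pairs} with $\epsilon=c_0N^{-1/(2\kappa)}$. For small $c_0$, the laws $P_{F_\epsilon}^{\otimes N}$ and $P_{F_\epsilon^*}^{\otimes N}$ are within $1/4$ in total variation. Realize both mixtures as above, with $N$ large and then $M$ large. The two laws of the counts are within $1/2$, so they share a common part of mass at least $1/2$. By the triangle inequality, the two risks of any $\widehat p$ sum to at least $|E_{F_\epsilon}[p]-E_{F_\epsilon^*}[p]|/2\geq cN^{-1/(2\kappa)}$.
\hfill Q.E.D.

\section{Proof of Corollary 2}

Put $G_1=G-G_0+1$. We first prove $D(F,F^*)\leq C\Delta^{1/\kappa(G_1)}$ for $D(F,F_0)\leq\eta$ and any $F^*\in\F_G$. By Theorem~\ref{t:stab}(a), we may assume $G_0\geq2$. If $D(F^*,F_0)>2\eta$, the same theorem gives $\Delta\geq c$, and the inequality holds because $D$ is bounded. So suppose that both mixtures are within $2\eta$ of $F_0$.

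Let $3\zeta$ be the smallest distance between atoms of $\mu_{F_0}$. For small $\eta$, both $\mu_F$ and $\mu_{F^*}$ put mass at least $c$ within $\zeta$ of each of these atoms. Between two consecutive such neighbourhoods, there is an open interval of length $\zeta/(2G+1)$ with no atom of $\mu_F+\mu_{F^*}$. Removing these intervals leaves $G_0$ cells. Write $F=\sum_gm_gF_g$ and $F^*=\sum_gm_g^*F_g^*$, where $F_g$ and $F_g^*$ are the conditional distributions given that $\lambda$ lies in cell $g$. Then $m_g,m_g^*\geq c$. Every cell contains a component of each mixture, so $F_g,F_g^*\in\F_{G_1}$.

Choose a smooth function $\psi_g$ that equals one on cell $g$ and zero on the other cells, with derivatives of order less than $4G$ bounded by $C$. For $k<4G$,
\[
T(\psi_g)=m_g-m_g^*,\qquad T(\psi_gq_k)=m_gP_{F_g}(k)-m_g^*P_{F_g^*}(k).
\]
Lemma~\ref{l:smooth} bounds both by $C\Delta$, so $|P_{F_g}(k)-P_{F_g^*}(k)|\leq C\Delta$. Since $D$ is a seminorm of $F-F^*$, Theorem~\ref{t:stab}(a) for $G_1$ components gives
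\[
D(F,F^*)\leq\sum_gm_gD(F_g,F_g^*)+C\sum_g|m_g-m_g^*|\leq C\Delta^{1/\kappa(G_1)} .
\]

For sharpness, apply Lemma~\ref{l:pairs} with $G_1$ components at one atom of $F_0$. Replace that atom by $F_\epsilon$ or by $F_\epsilon^*$, multiplied by its weight. The two resulting mixtures belong to $\F_G$ and converge to $F_0$ in $D$. Their means of $p$ differ by at least $c\epsilon$. By convexity, the $\chi^2$ divergence between their laws is at most $C\epsilon^{2\kappa(G_1)}$. With these two bounds, the proof of Theorem~\ref{t:rate} applies unchanged.
\hfill Q.E.D.

\end{document}
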